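# Diffusion Classifiers without Accurate Likelihoods: Distribution-Free Guarantees and a Depth Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion classifiers substitute an evidence lower bound (ELBO) for the log likelihood in Bayes' theorem. Existing justifications require accurate scores, which cannot be learned for general high-dimensional data. We prove guarantees that require neither accurate scores nor a tight ELBO. If any classifier beats the noised diffusion classifier of a model by γ nats of cross-entropy, then polynomially many calls to the two produce a diffusion model whose denoising loss is lower by almost γ.

Two learning theorems follow for models given as programs, penalized by description length, with no limit on running time. For every distribution on $[0,1]^D$ with $K$ classes, a model trained on $\tilde O(D(k+K)/\varepsilon^4)$ examples classifies Gaussian-corrupted images within $O(\varepsilon)$ of the best classifier of size $k$. Randomized smoothing converts this into a bound on certified error. A Bayesian ensemble with randomly dropped labels has expected excess cross-entropy $\tilde O((k+K)/n)$ from $n$ examples, with only logarithmic dependence on $D$.

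Sequential computation is essential. If $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, a model that ignores the label can be nearly optimal among constant-depth, polynomial-size models for infinitely many input sizes, even when one pixel determines the label.

## 1 Introduction

A class-conditional diffusion model can classify an image by comparing its denoising losses across labels [2, 3, 4]. Chen et al. [1] extended this construction to Gaussian-corrupted images and combined it with randomized smoothing. Their Noised Diffusion Classifiers (NDCs) reach high certified accuracy with a model that was never trained to classify.

A smoothing certificate shows that a prediction is stable. The argument that it is also correct uses two approximations: the model should be close to the data, and its ELBO should be close to its log likelihood. Both can be justified when the scores are exact or accurate [5, 6, 7]. The required accuracy is severe, however. Fetaya et al. [8] point out that a label accounts for at most $\log K$ nats of a likelihood measured in thousands of nats. A small relative modeling error could therefore erase it. It is also classical that a misspecified generative classifier can remain worse than a discriminative one with unlimited data [9].

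We ask whether minimizing the denoising loss forces a good classifier even when the model stays far from the data. For models with exact likelihoods there is a short argument. Replacing $q(x,y)$ by $q(x)c(y|x)$ installs any classifier $c$ without changing the image marginal (compare [10]), so an optimum over a class closed under this operation must classify well. A diffusion model offers no such factorization. It is a family of denoisers, its ELBOs are not normalized, and their gaps may differ across classes.

We show that the operation can nevertheless be carried out on ELBOs, at every input and for arbitrary bounded denoisers. Our contributions are as follows.

- We transplant any classifier into any diffusion model, with polynomial overhead in evaluations and additive overhead in description length. The denoising loss falls by the improvement in cross-entropy, up to an arbitrarily small error.
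- We prove distribution-free sample bounds for diffusion classifiers under a description-length penalty or prior. These bounds do not control running time.
- Assuming $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, we show that near-optimal denoising among constant-depth, polynomial-size models does not imply better-than-chance classification.

## 2 Background

### 2.1 Diffusion Models

The data $(x,y)$ follow an arbitrary distribution on $[0,1]^D\times[K]$. We write $\xi$ for a standard Gaussian vector and index a noise level $\sigma$ by its precision $t=\sigma^{-2}$. For a Brownian motion $W$, put
$$V_t=tx+W_t .$$
Then $V_t/t$ is the image corrupted at level $\sigma$. Given $V_t$, the earlier path is a Brownian bridge that does not depend on $x$. Sampling it is the usual forward process of adding noise.

Fix $\sigma_{\min}\le 1/2$. A **model** $\theta$ consists of:

- a positive class prior $\pi$;
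- a grid $0=t_0<t_1<\cdots$ ending at $\sigma_{\min}^{-2}$, with steps $\Delta_k=t_{k+1}-t_k$;
- denoisers $h_k(v,y)\in\mathbb R^D$, possibly randomized, with a norm bound $R$.

The model is **clipped** if its denoisers take values in $[0,1]^D$. It generates by $V_{t_{k+1}}=V_{t_k}+\Delta_kh_k(V_{t_k},y)+\sqrt{\Delta_k}\,\xi$, which is the standard reverse step in rescaled coordinates. Its training loss has the ELBO weights [11]:
$$L_\theta(x,y)=-\log\pi_y+\frac12\sum_k\Delta_k\,\mathbb E\|h_k(V_{t_k},y)-x\|^2. \tag{1}$$

Models and classifiers are programs, and $|\cdot|$ denotes length in bits. A subroutine is counted once, however often it is called. Appendix A.1 gives the precise conventions.

### 2.2 Diffusion Classifiers

Fix a noise level $\tau\in[\sigma_{\min},1/\sigma_{\min}]$ and let $S=\tau^{-2}$. To classify at this level, cut the grid at $S$, shortening the last step if necessary, so that $t_T=S$. Define
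$$\Lambda_y=\sum_{k<T}\Big(\langle h_k(V_{t_k},y),V_{t_{k+1}}-V_{t_k}\rangle-\frac{\Delta_k}2\|h_k(V_{t_k},y)\|^2\Big).$$
Let $\mathbb E_z$ average over the denoisers' randomness and the Brownian bridge from $0$ to $V_S=Sz$. The logits and class probabilities of a noisy image $z$ are
$$\ell_\theta(z,y)=\log\pi_y+\mathbb E_z\Lambda_y,\qquad \bar\ell_\theta(z)=\log\sum_ye^{\ell_\theta(z,y)},\qquad \mathrm{NDC}_\theta(y|z)=e^{\ell_\theta(z,y)-\bar\ell_\theta(z)}.$$

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I)$. The model's joint density is $\varphi_\tau(z)\pi_y\mathbb E_ze^{\Lambda_y}$, so $\ell_\theta+\log\varphi_\tau$ is its ELBO. In particular, Jensen's inequality gives
$$\int e^{\bar\ell_\theta(z)}\varphi_\tau(z)\,dz\le1. \tag{2}$$

This is the exact-posterior classifier (EPNDC) of [1], with one difference in convention. We divide each squared difference of means by the model's reverse variance, whereas [1] uses the forward posterior's variance. At a fixed noise level above $\tau$, the ratio of the two tends to one as the grid is refined.

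The prediction $\hat y_\theta(z)$ is the argmax of a Monte Carlo estimate $\hat\ell$ of the logits. It has **accuracy** $\eta$ if $\mathbb E\max_y|\hat\ell(z,y)-\ell_\theta(z,y)|\le\eta$ for every $z$.

### 2.3 Randomized Smoothing

A classifier $c$ outputs a possibly random label, with law $c(\cdot|z)$. Its noisy cross-entropy and noisy error are
$$\mathrm{CE}_c(x,y)=-\mathbb E\log c(y|x+\tau\xi),\qquad \mathrm{err}_c(x,y)=1-\mathbb E\,c(y|x+\tau\xi).$$
We abbreviate $\mathrm{CE}_{\mathrm{NDC}_\theta}$ to $\mathrm{CE}_\theta$. When the arguments are omitted, $L$, $\mathrm{CE}$ and $\mathrm{err}$ are averaged over the data.

If $r>0$ and $\mathrm{err}_c(x,y)\le\Phi(-r/\tau)$, the smoothed version of $c$ predicts $y$ throughout the open $\ell_2$ ball of radius $r$ around $x$ [12, 13]. By Markov's inequality,
$$\text{certified error of }c\text{ at radius }r\ \le\ \frac{\mathrm{err}_c}{\Phi(-r/\tau)}. \tag{3}$$

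## 3 Methodology

Section 3.1 gives the transplant. Sections 3.2 and 3.3 apply it to a single trained model and to an ensemble. Section 3.4 shows that it has no constant-depth analogue.

### 3.1 Transplanting a Classifier into the ELBO

**Theorem 3.1.** *Let $\theta$ be any model and let $\varepsilon\in(0,1/2]$. Let $c$ be a classifier such that $c\ge\alpha>0$ and each $\log c(y|\cdot)$ is $G$-Lipschitz, where $G\ge1$. There is a model $\theta'$ such that, for all $z\in\mathbb R^D$ and all $y$,*
$$\ell_{\theta'}(z,y)\ \ge\ \bar\ell_\theta(z)+\log c(y|z)-\varepsilon(1+\|z\|^2). \tag{4}$$
*The part of the loss (1) beyond precision $S$ is unchanged. Moreover:*

1. *A denoiser of $\theta'$ uses $\mathrm{poly}(D,K,R,G,S,1/\alpha,1/\Delta_{\min},1/\varepsilon)$ operations and calls to $\theta$ and $c$. Here $\Delta_{\min}$ is the smallest step of the cut grid.*
2. *$|\theta'|\le|\theta|+|c|+O\big(K\log\frac{DKG}{\sigma_{\min}\alpha\varepsilon}\big)$. If $c$ calls $\theta$, the code of $\theta$ is not counted in $|c|$.*

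*Proof.* (Outline; the full proof is in Appendix A.2.) Mix the $K$ reverse processes of $\theta$. By convexity of log-sum-exp, the ELBO of the mixture is at least $\bar\ell_\theta+\log\varphi_\tau$. Next, condition the mixture on the event that $c$ outputs $y$ at the end. This multiplies every path density by $c(y|z)$, up to a constant that becomes the new class prior.

The drift of the conditioned process depends on the past of the path and on its possible futures. The futures can be simulated with $\theta$. The past can be simulated by adding noise, which leaves the ELBO unchanged because the ELBO is itself an average over the forward process. Algorithm 1 combines these steps. ∎

> **Algorithm 1: the transplanted denoiser $h'_i(v,y)$**
>
> **Require:** $\theta$, $c$, a window $\kappa$, a step $\Delta'\le\kappa$ dividing $S$, a count $J$ and a radius $R'$.
>
> 1. If $i=0$, return $0$. Otherwise draw $t$ uniformly from $[(i-1)\Delta',i\Delta']$ and find $k$ with $t_k\le t<t_{k+1}$. If $t_{k+1}-t\le\kappa$, return $0$.
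> 2. Draw and freeze independent seeds $\omega$ for the denoisers of $\theta$.
> 3. Sample a Brownian bridge $V$ from $0$ to $v$ over $[0,i\Delta']$, at times $t_1,\dots,t_k,t$. For each class $j$, compute $\Lambda_j(t)$, the sum defining $\Lambda_j$ cut at $t$.
> 4. Repeat $J$ times. Draw $j$ with probability proportional to $\pi_je^{\Lambda_j(t)}$, and continue the path from time $t$ to $S$ with the drifts of class $j$. If $c(V_S/S)$ outputs $y$, keep $(V_{t_{k+1}}-V_t)/(t_{k+1}-t)$.
> 5. Return the mean of the kept vectors, projected onto the ball of radius $R'$. Return $0$ if none was kept.

The regularity conditions on $c$ disappear when we pass to the training loss. For a sufficiently large constant $C_0$, put
$$\nu(\varepsilon)=\Big\lceil C_0K\log\frac{DK}{\sigma_{\min}\varepsilon}\Big\rceil,\qquad B=\log K+D\log_2\frac2{\sigma_{\min}}.$$

**Corollary 3.2.** (Proof in Appendix A.3.) *For every model $\theta$, every classifier $c$ and every $\varepsilon\in(0,1/2]$, there is a clipped model $\theta'$ such that, for all $x\in[0,1]^D$ and all $y$,*
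$$L_{\theta'}(x,y)\le L_\theta(x,y)-\big(\mathrm{CE}_\theta(x,y)-\mathrm{CE}_c(x,y)\big)+\varepsilon. \tag{5}$$
*It satisfies $|\theta'|\le|\theta|+|c|+\nu(\varepsilon)$, and its denoisers make polynomially many calls to $\theta$ and $c$.*

**Remark 3.3.** Let $L^*(s)$ be the least loss of a clipped model of size at most $s$, and let $\theta_s$ attain it. Put $k'=|c|+\nu(\varepsilon)$. Then (5) gives
$$\mathrm{CE}_{\theta_s}-\mathrm{CE}_c\le L^*(s)-L^*(s+k')+\varepsilon.$$
Classification is therefore controlled by the *slope* of the scaling curve. For instance, if $L^*(s)=L_\infty+As^{-\gamma}$, the difference on the right is at most $\gamma k'/s$ times the excess generative loss $As^{-\gamma}$.

No scaling law is needed for an average statement. We have $0\le L^*(s)\le B$ for $s\ge\nu(\varepsilon)$, by Lemma A.2. Over any $m$ consecutive sizes in this range, the difference telescopes to an average of at most $Bk'/m$.

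### 3.2 Certified Robustness of a Single Trained Model

**Theorem 3.4.** (Proof in Appendix A.4.) *Fix a size $k$, a confidence parameter $\delta\in(0,1)$, and $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. Put $s=k+3\nu(\varepsilon)$. Draw*
$$n\ge C\Big(\frac{Bs}{\varepsilon^4}+\frac{\log(1/\delta)}{\varepsilon^2}\Big)$$
*independent examples from any distribution on $[0,1]^D\times[K]$, where $C$ is an absolute constant. Let $\hat\theta$ minimize*
$$\frac1n\sum_{i=1}^nL_\theta(x_i,y_i)+\frac{\varepsilon^2}{s}|\theta|$$
*over all clipped models, to within $\varepsilon^2$. Let $\hat y$ be its prediction with accuracy $\varepsilon^2$. Then, with probability at least $1-\delta$,*
$$\mathrm{err}_{\hat y}\le\min_{|F|\le k}\mathrm{err}_F+8\varepsilon.$$
*On the same event, the certified error of $\hat y$ at every radius $r>0$ is at most this bound divided by $\Phi(-r/\tau)$.*

The objective contains no classification term. It also does not involve $\tau$, so one model serves several noise levels, by a union bound. Nothing is assumed about how well $\hat\theta$, or any model of comparable size, fits the images.

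### 3.3 An Ensemble That Learns at the Discriminative Rate

The factor $D$ in Theorem 3.4 pays for the description length that a single model may spend on images. Bayesian averaging removes it.

Corrupt each training image once, setting $z_i=x_i+\tau\xi_i$. Draw $m$ uniformly from $\{0,\dots,n\}$ and keep only the first $m$ labels. Weight all models by
$$w(\theta)=2^{-|\theta|}\prod_{i\le m}e^{\ell_\theta(z_i,y_i)}\prod_{m<i\le n}e^{\bar\ell_\theta(z_i)},$$
and predict with
$$\hat c(y|z)\ \propto\ \sum_\theta w(\theta)\,e^{\ell_\theta(z,y)}.$$
This is Bayesian generative classification with the noisy-data ELBO in place of the likelihood.

**Theorem 3.5.** (Proof in Appendix A.5.) *For every distribution on $[0,1]^D\times[K]$, every $n\ge2$ and every classifier $c$,*
$$\mathbb E\,\mathrm{CE}_{\hat c}\le\mathrm{CE}_c+\frac{|c|+\nu(1/n)+1}{n}.$$

Apart from the overhead $\nu(1/n)$, this is the usual rate for Bayesian aggregation of discriminative classifiers under log loss [14].

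### 3.4 A Barrier for Constant-Depth Denoisers

Algorithm 1 runs the reverse process inside a single denoiser call. We now show that some such sequential computation is unavoidable.

Call a sequence of clipped models, indexed by $N$, **shallow** if all its denoisers are threshold circuits of one constant depth and of size $\mathrm{poly}(N)$. The circuits read the label and the coordinates of $v$, rounded to $\mathrm{poly}(N)$ bits. Such circuits are a standard model for fixed-depth networks [15].

**Theorem 3.6.** (Proof in Appendix A.6.) *Assume that $\mathsf{NC}^1$ is not contained in nonuniform $\mathsf{TC}^0$. There are distributions with two balanced classes, dimension $D=O(N\log N)$ and $\tau=\sigma_{\min}\ge1/\mathrm{poly}(N)$, with the following properties.*

1. *Thresholding one pixel has noisy error at most $\Phi(-\log_2N)$ at every data point.*
2. *On any grids satisfying $t_{k+1}\le2t_k+1$, there is a shallow sequence $\theta^\circ_N$ that ignores the label, so that $\mathrm{NDC}_{\theta^\circ_N}\equiv1/2$. Every shallow sequence $\theta_N$ on the same grids satisfies*
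$$L_{\theta^\circ_N}\le L_{\theta_N}+1/N\quad\text{for infinitely many }N.$$

In this example the reverse process computes the label gradually, one stage per noise scale. At high noise, using the label would require looking ahead through all the stages. At lower noise, the visible part of the image already determines it. Corollary 3.2 lowers the loss of $\theta^\circ_N$ by $\log2-o(1)$, but no shallow sequence achieves this for all large $N$.

## 4 Discussions

**Comparison with earlier guarantees.** The identities in [5, 6] concern optimal denoisers, and the reduction in [7] starts from accurate scores. The certificates in [1] hold for any network but do not bound its error. To our knowledge, Theorems 3.4 and 3.5 are the first error bounds for diffusion classifiers that hold for every data distribution with polynomially many examples.

**Origin of the tools.** Conditioning a diffusion on its endpoint is Doob's transform, and the resulting drift is of Föllmer type [16]. It underlies classifier guidance [17], which has recently been used to improve smoothing certificates [18]. The relation between squared drift error and log loss is classical [19]. Mixing diffusion models by densities tracked along the path appears in [20], and removing path dependence by averaging over bridges is a Markovian projection [21]. What is new here is inequality (4) for arbitrary denoisers, realized by an ordinary finite-step model at polynomial cost.

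The argument over sizes in Remark 3.3 follows Błasiok et al. [22]. Cao and Vempala [23] use a related self-improvement argument for next-token predictors, whose likelihoods are exact. Given the transplant, the statistical steps are complexity regularization [24] and progressive mixing [14].

**Other diffusion-based defenses.** The competitor in Corollary 3.2 may call the model. It can therefore be a denoise-then-classify pipeline, or the approximate-posterior classifier of [1]. Whenever such a method has lower noisy cross-entropy than $\mathrm{NDC}_\theta$, it yields an explicit improvement of the generative model.

## 5 Conclusion

Any classifier can be transplanted into the ELBO of a diffusion model, and a better classifier gives a lower denoising loss. In model classes that permit this operation, training by denoising produces a competitive classifier of noisy images, whether or not the data distribution has been learned. For constant-depth denoisers the implication fails under a standard complexity assumption. It remains open which natural conditions on the data restore it for fixed architectures.

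## Appendix A: Proofs

### A.1 Assumptions and Lemmas

**Programs.** We fix a prefix-free language with rational constants, real arithmetic, $\exp$, $\log$, comparisons, arrays, loops and subroutines. We consider only programs that always halt, so all the maps below are Borel. Randomness is read from a tape of independent uniform and Gaussian variables. The tape is an argument, so it can be split and replayed.

Including a subroutine costs its length plus $O(1)$ bits. The program of a model also supplies its rational prior, grid and norm bound. The numbers $\tau$ and $\sigma_{\min}$ are rational with $O(\log(1/\sigma_{\min}))$ bits. Auxiliary tolerances and bounds are rounded to powers of two in the safe direction. The constant $C_0$ depends only on these conventions.

We will use the bound
$$|\Lambda_j(t)|\le 2RT\sup_{u\le S}\|V_u\|+SR^2/2. \tag{6}$$
It gives an explicit bound on $\mathbb E_z\Lambda_j^2$. Averaging enough independent bridges therefore produces a prediction of any prescribed accuracy.

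**Lemma A.1.** *For every classifier $c$ and $\varepsilon\in(0,1/2]$, there is a classifier $c^\circ$, making at most one call to $c$, with the following properties:*

- *$c^\circ\ge\alpha:=\varepsilon/(8K)$;*
- *each $\log c^\circ(y|\cdot)$ is $\mathrm{poly}(D,K,1/\tau,1/\varepsilon)$-Lipschitz;*
- *$\mathrm{CE}_{c^\circ}(x,y)\le\mathrm{CE}_c(x,y)+\varepsilon/2$ for all $x,y$.*

*Proof.* Put $c_1=(1-\varepsilon/8)c+\alpha$. This raises the cross-entropy by at most $\varepsilon/4$.

Next put $c^\circ(y|z)=\mathbb E\,c_1(y|z+\rho\xi)$. Gaussian smoothing makes this function $1/\rho$-Lipschitz [13], so its logarithm is $1/(\alpha\rho)$-Lipschitz. By Pinsker's inequality, $\mathcal N(x,\tau^2I)$ and $\mathcal N(x,(\tau^2+\rho^2)I)$ are within $\sqrt D\rho^2/\tau^2$ in total variation. Jensen's inequality then gives
$$\mathrm{CE}_{c^\circ}(x,y)\le\mathrm{CE}_{c_1}(x,y)+\log(1/\alpha)\sqrt D\rho^2/\tau^2.$$
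Choose $\rho$ inverse polynomial so that the last term is at most $\varepsilon/4$. ∎

**Lemma A.2.** *There is a clipped model of size $O(\log(DK/\sigma_{\min}))$ with $L_\theta(x,y)\le B$ for all $x\in[0,1]^D$ and all $y$.*

*Proof.* Take the uniform prior and the grid $0,1,2,4,\dots$, cut at $\sigma_{\min}^{-2}$. Let $h_0=0$, and let $h_k$ be the projection of $v/t_k$ onto the cube. For $k\ge1$, the mean squared error is at most $D/t_k$, and $\Delta_k\le t_k$. Each of the at most $2+2\log_2(1/\sigma_{\min})$ steps therefore contributes at most $D/2$. ∎

**Lemma A.3.** *Let $\hat y$ be the prediction of $\theta$ with accuracy $\eta$, let $F$ be a classifier, and let $a\in(0,1/2]$. There is a classifier $c$, obtained by a fixed procedure from $\theta,F,a,\eta$, such that for all $x,y$,*
$$\mathrm{CE}_\theta(x,y)-\mathrm{CE}_c(x,y)\ge a\big(\mathrm{err}_{\hat y}(x,y)-\mathrm{err}_F(x,y)\big)-a^2-2\eta.$$

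*Proof.* On input $z$, compute $\hat\ell$, its argmax $\hat y$, and a label $f=F(z)$. Draw a label from $q=\operatorname{softmax}(\hat\ell)$. If it equals $\hat y$, replace it by $f$ with probability $a$.

Condition on $\hat\ell$ and $f$, and let $q'$ be the law of the output. If $f=\hat y$, then $q'=q$. Otherwise $q'(\hat y)=(1-a)q(\hat y)$, and $q'(f)\ge(1+a)q(f)$ because $q(\hat y)\ge q(f)$. All other probabilities are unchanged. Since $\log(1\pm a)\ge\pm a-a^2$,
$$\log q'(y)\ge\log q(y)+a\big(\mathbf 1_{f=y}-\mathbf 1_{\hat y=y}\big)-a^2.$$
We also have $\mathbb E\log q(y)\ge\log\mathrm{NDC}_\theta(y|z)-2\eta$ and $\log c(y|z)\ge\mathbb E\log q'(y)$. Average over $z=x+\tau\xi$. ∎

### A.2 Proof of Theorem 3.1

Fix $z$ and $y$. Let $\mathbb P_z$ be the law of the Brownian bridge from $0$ to $Sz$, and let $\mathcal F_t$ be the natural filtration. Under $\mathbb P_z$, the path has drift
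$$\beta_t=\frac{Sz-V_t}{S-t}.$$
This drift is a martingale on $[0,S)$, with $\mathbb E_z\|\beta_t\|^2\le\|z\|^2+D/(S-t)$. Write $\psi(a,\beta)=\langle a,\beta\rangle-\|a\|^2/2$. Since $\mathbb E_z[V_{t_{k+1}}-V_{t_k}\mid\mathcal F_{t_k}]=\Delta_k\beta_{t_k}$, every model satisfies
$$\ell_\theta(z,y)=\log\pi_y+\sum_{k<T}\Delta_k\,\mathbb E_z\,\psi\big(h_k(V_{t_k},y),\beta_{t_k}\big). \tag{7}$$

In Steps 1–4 the seeds $\omega$ are frozen, so the denoisers are deterministic. Calls to $c$ always use fresh randomness.

**Step 1: the conditioned mixture.** Let $Q_j$ be the law of the process with unit diffusion and drift $h_k(V_{t_k},j)$ on $[t_k,t_{k+1})$. On $\mathcal F_t$, its density with respect to Wiener measure $\mathbb W$ is $e^{\Lambda_j(t)}$. The mixture $Q=\sum_j\pi_jQ_j$ therefore has density $M_t=\sum_j\pi_je^{\Lambda_j(t)}$. Define
$$u_t=\mathbb E_{\mathbb W}\big[M_S\,c(y|V_S/S)\mid\mathcal F_t\big].$$
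Then $\alpha M_t\le u_t\le M_t$. The initial values $\rho_y(\omega):=u_0=\mathbb E_Q\,c(y|V_S/S)$ are at least $\alpha$ and sum to one over $y$.

For $t\in[t_k,t_{k+1})$, let $U(v)$ be $u_{t_{k+1}}$ viewed as a function of $V_{t_{k+1}}=v$, with the earlier grid values fixed. Then
$$u_t=H(t,V_t),\qquad H(t,v)=\mathbb E\,U\big(v+\sqrt{t_{k+1}-t}\,\xi\big).$$
The function $U$ is positive and grows at most exponentially. Hence $H$ is smooth and positive for $t<t_{k+1}$, and it solves the backward heat equation. Put $b_t=\nabla_v\log H(t,V_t)$. Differentiating the Gaussian kernel gives
$$b_t=\frac{\mathbb E_Q[c(y|V_S/S)\,\Xi\mid\mathcal F_t]}{\mathbb E_Q[c(y|V_S/S)\mid\mathcal F_t]},\qquad \Xi=\frac{V_{t_{k+1}}-V_t}{t_{k+1}-t}.$$

Line 4 of Algorithm 1 samples exactly from $Q(\cdot\mid\mathcal F_t)$. Thus $b_t$ is the mean of a kept vector, and each trial is kept with probability at least $\alpha$. It follows that
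$$\|b_t\|^2\le\mathbb E\big[\|\Xi\|^2\mid\mathcal F_t,\text{ kept}\big]\le\frac1\alpha\Big(R^2+\frac D{t_{k+1}-t}\Big). \tag{8}$$
On the last interval, $\log U$ is Lipschitz with constant $R_1=R+G/S$. Convolving $U$ with a Gaussian preserves this property, so $\|b_t\|\le R_1$ there.

**Step 2: its ELBO.** Inside each interval, Itô's formula gives
$$d\log u_t=\langle b_t,dV_t\rangle-\tfrac12\|b_t\|^2dt.$$
By (8), $b$ is bounded on $[t_k,t]$ whenever $t<t_{k+1}$. Therefore
$$\mathbb E_z\log u_t-\mathbb E_z\log u_{t_k}=\int_{t_k}^t\mathbb E_z\psi(b_r,\beta_r)\,dr.$$

Let $t\uparrow t_{k+1}$. If $t_{k+1}<S$, then $u_t\to u_{t_{k+1}}$ almost surely under $\mathbb W$, by martingale convergence. The same holds under $\mathbb P_z$, which is equivalent to $\mathbb W$ on $\mathcal F_{t_{k+1}}$. If $t_{k+1}=S$, convergence follows because $\log U$ is Lipschitz. In both cases, $|\log u_t|$ is dominated by $\log(1/\alpha)$ plus the integrable bound (6).

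The integrand is bounded above by $\mathbb E_z\|\beta_r\|^2/2$ on the earlier intervals and by $R_1\mathbb E_z\|\beta_r\|$ on the last one. These bounds are integrable, so the integrals also converge. Summing over the intervals gives
$$\int_0^S\mathbb E_z\psi(b_t,\beta_t)\,dt=\mathbb E_z\log M_S+\log c(y|z)-\log\rho_y(\omega). \tag{9}$$

**Step 3: discarding short windows.** For $\kappa\le\Delta_{\min}$, let $I=\bigcup_k[t_{k+1}-\kappa,t_{k+1})$. The two upper bounds just used give
$$\int_I\mathbb E_z\psi(b_t,\beta_t)\,dt\le\frac{T\kappa}2\Big(\|z\|^2+\frac D{\Delta_{\min}}\Big)+R_1\big(\kappa\|z\|+2\sqrt{D\kappa}\big).$$
Since $T\le S/\Delta_{\min}$, an inverse polynomial $\kappa$, independent of $z$, makes this at most $\frac\varepsilon3(1+\|z\|^2)$.

**Step 4: estimating the drift.** Choose a polynomially bounded $R'\ge\sqrt{(R^2+D/\kappa)/\alpha}$. Let $\hat b_t$ be the estimate in Algorithm 1, which is zero on $I$.

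For $t\notin I$, (8) gives $\|b_t\|\le R'$. By Chebyshev's inequality, fewer than $J\alpha/2$ vectors are kept with probability at most $4/(J\alpha)$. Given their number, the kept vectors are independent with mean $b_t$ and second moment at most $R'^2$. Hence
$$\mathbb E\big[\|\hat b_t-b_t\|^2\mid\mathcal F_t\big]\le\frac{2R'^2}{J\alpha}+4R'^2\cdot\frac4{J\alpha}=\frac{18R'^2}{J\alpha}.$$
On the ball of radius $R'$, the function $\psi(\cdot,\beta)$ is $(\|\beta\|+R')$-Lipschitz. Replacing $b$ by $\hat b$ outside $I$ therefore lowers the integral in (9) by at most
$$S\big(\|z\|+\sqrt{D/\kappa}+R'\big)\,R'\sqrt{18/(J\alpha)}.$$
A polynomial $J$, independent of $z$, makes this at most $\frac\varepsilon3(1+\|z\|^2)$.

**Step 5: removing the dependence on the past.** Give $\theta'$ the uniform grid of step $\Delta'=S/\lceil S/\kappa\rceil$ on $[0,S]$, with the denoisers of Algorithm 1. Expectations now include $\omega$.

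Under $\mathbb P_z$, the past given $V_{i\Delta'}$ is exactly the bridge sampled in line 3. Also, $\beta_{i\Delta'}$ is a function of $V_{i\Delta'}$. For $i\ge1$, it follows that
$$\Delta'\,\mathbb E_z\psi\big(h'_i(V_{i\Delta'},y),\beta_{i\Delta'}\big)=\int_{(i-1)\Delta'}^{i\Delta'}\mathbb E_z\psi(\hat b_t,\beta_{i\Delta'})\,dt=\int_{(i-1)\Delta'}^{i\Delta'}\mathbb E_z\psi(\hat b_t,\beta_t)\,dt.$$
The second equality holds because $\beta$ is a martingale and $\psi$ is affine in its second argument.

These intervals cover $[0,S-\Delta']$, and $\hat b$ vanishes on the remainder. The term $i=0$ is zero. Combining (7), (9) and Steps 3–4 gives
$$\ell_{\theta'}(z,y)\ge\log\pi'_y-\mathbb E\log\rho_y(\omega)+\mathbb E_z\log M_S+\log c(y|z)-\tfrac{2\varepsilon}3(1+\|z\|^2).$$

By convexity of log-sum-exp, $\mathbb E_z\log M_S\ge\bar\ell_\theta(z)$. To define $\pi'$, round the probability vector $(\mathbb E\rho_y)_y$ down to multiples of $1/\lceil6/(\alpha\varepsilon)\rceil$ and give the remainder to one class. Then
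$$\log\pi'_y\ge\log\mathbb E\rho_y-\varepsilon/3\ge\mathbb E\log\rho_y-\varepsilon/3.$$
This proves (4).

Beyond $S$, keep the grid and denoisers of $\theta$. If $S$ splits an original step $[t_k,t_{k+1})$, the new denoiser at $S$ samples $V_{t_k}$ from the bridge and applies $h_k$. The loss beyond $S$ is then unchanged.

One run of Algorithm 1 makes at most $(K+J)T$ denoiser calls and $J$ calls to $c$. The program computes $\kappa,\Delta',R',J$ from the description of $\theta$. Besides $\theta$, $c$ and fixed code, it stores only $\pi'$ and the parameters $D,K,\tau,\alpha,G,\varepsilon$. This proves both cost bounds. ∎

### A.3 Proof of Corollary 3.2

Apply Theorem 3.1 to the classifier $c^\circ$ of Lemma A.1, with tolerance $\varepsilon'=\varepsilon/(2(1+D+\tau^2D))$. Put $g(z,y)=-\log c^\circ(y|z)+\varepsilon'(1+\|z\|^2)$. For all $z$, all $y$ and all $x\in[0,1]^D$, we obtain
$$\ell_{\theta'}(z,y)\ge\bar\ell_\theta(z)-g(z,y),\qquad \mathbb E\,g(x+\tau\xi,y)\le\mathrm{CE}_c(x,y)+\varepsilon. \tag{10}$$

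Under $V_t=tx+W_t$, we have
$$\mathbb E\Lambda_y=\frac12\sum_{k<T}\Delta_k\big(\|x\|^2-\mathbb E\|h_k(V_{t_k},y)-x\|^2\big).$$
The part of (1) up to $S$, including the prior term, therefore equals $S\|x\|^2/2-\mathbb E\,\ell_\theta(x+\tau\xi,y)$. With $z=x+\tau\xi$,
$$L_{\theta'}(x,y)-L_\theta(x,y)=\mathbb E\big[\ell_\theta(z,y)-\ell_{\theta'}(z,y)\big]\le-\mathrm{CE}_\theta(x,y)+\mathrm{CE}_c(x,y)+\varepsilon.$$
Finally, project all denoiser outputs onto the cube. This cannot increase their distance to $x$. For large enough $C_0$, the total added code has length at most $\nu(\varepsilon)$. ∎

### A.4 Proof of Theorem 3.4

Hats on $L$, $\mathrm{CE}$ and $\mathrm{err}$ denote averages over the training sample. Put $\lambda=\varepsilon^2/s$.

**Training error.** Fix $F$ with $|F|\le k$. Let $c$ be given by Lemma A.3 for $\hat\theta$, with $a=\varepsilon$ and $\eta=\varepsilon^2$. Apply Corollary 3.2 with tolerance $\varepsilon^2$. The code of $\hat\theta$ is stored once, so $|\theta'|\le|\hat\theta|+s$. Inequality (5) holds at every training point. Near-optimality of $\hat\theta$ therefore gives
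$$\widehat{\mathrm{CE}}_{\hat\theta}-\widehat{\mathrm{CE}}_c\le\hat L_{\hat\theta}-\hat L_{\theta'}+\varepsilon^2\le\lambda s+2\varepsilon^2=3\varepsilon^2.$$
By Lemma A.3, $\widehat{\mathrm{err}}_{\hat y}\le\widehat{\mathrm{err}}_F+6\varepsilon$.

**Generalization.** The loss is nonnegative. Comparing $\hat\theta$ with the model of Lemma A.2 gives
$$|\hat\theta|\le(B+\varepsilon^2)/\lambda+\nu(\varepsilon)\le3Bs/\varepsilon^2.$$
For each fixed program $P$, the noisy error at a data point lies in $[0,1]$. Apply Hoeffding's inequality and Kraft's inequality, once to predictions of models and once to classifiers. With probability at least $1-\delta$, every such program satisfies
$$|\mathrm{err}-\widehat{\mathrm{err}}|\le\sqrt{\frac{|P|\log2+\log(4/\delta)}{2n}}.$$
For the stated $n$, the right side is at most $\varepsilon$, both for $\hat\theta$ and for all $F$ with $|F|\le k$. Hence $\mathrm{err}_{\hat y}\le\mathrm{err}_F+8\varepsilon$. The certified bound follows from (3). ∎

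### A.5 Proof of Theorem 3.5

Take $n+1$ independent noisy examples. For $0\le j\le n+1$, put
$$A_j=\sum_\theta2^{-|\theta|}\prod_{i\le j}e^{\ell_\theta(z_i,y_i)}\prod_{j<i\le n+1}e^{\bar\ell_\theta(z_i)}.$$
By (2) and Kraft's inequality, $A_0$ has integral at most one against $\prod_i\varphi_\tau(z_i)$. It is therefore finite almost everywhere. The $z_i$ have a joint density, so almost surely
$$\infty>A_0\ge A_1\ge\dots\ge A_{n+1}>0.$$
In particular, $\hat c$ is well defined almost everywhere.

Given $m$, place the test example at index $m+1$. The probability that $\hat c$ assigns to its label is then $A_{m+1}/A_m$. By exchangeability,
$$\mathbb E\,\mathrm{CE}_{\hat c}=\frac1{n+1}\sum_{m=0}^n\mathbb E\log\frac{A_m}{A_{m+1}}=\frac1{n+1}\,\mathbb E\log\frac{A_0}{A_{n+1}}.$$

Fix $c$ and use (10), before clipping, with $\varepsilon=1/n$. Here $g$ does not depend on $\theta$. The map $\theta\mapsto\theta'$ is injective, because $\theta'$ contains $\theta$ as a designated subroutine. Restricting the sum $A_{n+1}$ to the image of this map gives
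$$A_{n+1}\ge2^{-|c|-\nu(1/n)}A_0\prod_{i=1}^{n+1}e^{-g(z_i,y_i)}.$$
Take logarithms and expectations, and use $\mathbb E\,g(z_i,y_i)\le\mathrm{CE}_c+1/n$. ∎

### A.6 Proof of Theorem 3.6

We measure pixels relative to $1/2$ and write the labels as $\pm1$. A quantity is negligible if it is $N^{-\omega(1)}$.

**The data.** Let $w=\lceil\log_2N\rceil$ and $d=\lceil\log N/\log w\rceil$. Let $g^0$ be a uniformly random word of length $N$ over the alternating group $\mathsf A_5$. Form $g^j$ by multiplying consecutive blocks of $w$ entries of $g^{j-1}$, where the last block may be shorter. Then $g^d$ is the product of the whole word. Set $y=\chi(g^d)$ for a fixed balanced function $\chi:\mathsf A_5\to\{\pm1\}$.

Encode each group element by six signs, and put $a_j=\frac12(2w)^{-j}$. The image has the following parts.

- Level $0$ contains the signs of $g^0$, multiplied by $a_0$.
- For $1\le j\le d$, level $j$ contains one *packet* for each sign of $g^j$. A packet consists of $w^2$ random signs, uniform subject to having that sign as their product, multiplied by $a_j$. Packets are independent given $g^0$.
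- The last pixel equals $ya_d/N$.

Let $\tau=\sigma_{\min}=a_d/(Nw)$. Then $D=O(Nw)$. Since $(2w)^d=N^{1+o(1)}$, we have $S=\mathrm{poly}(N)$. The sign of the last pixel has noisy error $\Phi(-w)$, which proves part 1.

**Hidden packets.** Suppose $a_j\le\sigma/2$. The two laws $\mathcal N(\pm a_j,\sigma^2)$ share a common component of mass at least $2\Phi(-1/2)>1/2$. We may therefore regard each noisy pixel as independently *erased* with probability $1/2$, meaning that it is drawn from a law that does not depend on its sign.

If one pixel of a packet is erased, the other signs are independent and uniform, whatever their product. Consider the noisy packet together with any one of its clean pixels. Given $g^0$, their law is within $2^{1-w^2}$ in total variation of the law obtained from independent uniform signs.

**The model $\theta^\circ$.** Its prior is uniform. At noise level $\sigma$, let $j$ be the least index such that $j=d$ or $a_{j+1}\le\sigma/2$. Levels above $j$ are then hidden, and levels below $j$ have amplitude greater than $w\sigma$. The denoiser acts as follows.

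- On levels below $j$, it rounds each pixel to the nearest permitted value. All these roundings are correct except with probability $D\Phi(-w)$, which is negligible.
- If $j\ge1$, it computes $g^j$ from the rounded level $j-1$. It outputs the posterior mean of each level-$j$ packet, given the packet's noisy pixels and its product.
- If $j=0$, it outputs the posterior mean of each six-pixel code, given its six noisy pixels.
- On levels above $j$, it outputs the one-pixel posterior mean for a uniform sign.
- On the last pixel, it outputs $\chi(g^d)a_d/N$ if $j=d$, and $0$ otherwise.

We check that this denoiser is shallow. Parities have constant-depth threshold circuits. A product of $w$ group elements is a lookup in a table of size $60^w=\mathrm{poly}(N)$. The one-pixel and six-pixel posterior means are table lookups on $O(\log N)$-bit approximations of their inputs.

For a packet with product $b$ and noisy pixels $z_i$, put $m_i=\tanh(a_jz_i/\sigma^2)$. The posterior mean of sign $i$ is
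$$\frac{m_i+b\prod_{i'\ne i}m_{i'}}{1+b\prod_{i'}m_{i'}}.$$
Half the denominator is the posterior probability of the true product under a uniform prior. By symmetry in $b$, it is below $\zeta$ with probability at most $2\zeta$. Inverse polynomial precision therefore suffices, and the required products and quotients are in $\mathsf{TC}^0$ [25]. We clip the outputs and choose the precision so that numerical errors add at most $N^{-2}$ to the loss.

**The last pixel.** If $j=d$, its error is negligible. If $j<d$, its squared error is $a_d^2/N^2$, and $t_k\le1/(4a_d^2)$. By the condition on the grid, the steps with $j<d$ have total length at most $1/a_d^2$. They contribute at most $N^{-2}$ to the loss.

**Steps with $j\ge1$.** Give the competing denoiser the word $g^0$, which determines $y$. Its optimal estimate then treats each packet separately. Up to negligible error and the numerical errors above, $\theta^\circ$ is exact below level $j$ and equals this optimal estimate on level $j$. On higher levels, it is optimal up to negligible error by the bound for hidden packets. Thus no denoiser, of any depth, gains more than these errors on levels $0,\dots,d$.

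**Steps with $j=0$.** Suppose that a shallow sequence satisfies $L_{\theta_N}<L_{\theta^\circ_N}-1/N$ for all large $N$. The total weight of all steps and pixels is at most $SD$. By the preceding estimates, there is a step with $j=0$, and a pixel $i$ other than the last, at which $\theta_N$ beats the exact version of $\theta^\circ_N$ in mean squared error by $1/\mathrm{poly}(N)$.

Replace levels $1,\dots,d$ by independent uniform signs at the same amplitudes. By the bound for hidden packets, both errors at pixel $i$ change negligibly.

Next replace $y$, both in the conditioning and in the last pixel, by an independent uniform sign. The error of $\theta^\circ_N$ at pixel $i$ is unchanged, and its estimate is now the posterior mean. The error of $\theta_N$ must therefore rise by $1/\mathrm{poly}(N)$.

By averaging, we can fix the Gaussian noise, the independent signs in levels $1,\dots,d$, and a threshold on the squared error, while preserving this gap. The result is a constant-depth threshold circuit that distinguishes $(g^0,\chi(g^d))$ from $(g^0,\text{independent sign})$ with inverse polynomial advantage. Fix its second input to a suitable sign, and let $\phi(a)$ be its acceptance probability on a uniform word with product $a$. Since $\chi$ is balanced,
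$$\max\phi-\min\phi\ge\gamma=1/\mathrm{poly}(N).$$

**The contradiction.** Let $(g_1,\dots,g_N)$ be an arbitrary word with product $a$, and let $u,v\in\mathsf A_5$. For independent uniform $r_1,\dots,r_{N-1}$, the word
$$(ug_1r_1,\ r_1^{-1}g_2r_2,\ \dots,\ r_{N-1}^{-1}g_Nv)$$
is uniform among words with product $uav$. This is Kilian's randomization [26]. Polynomially many parallel trials estimate all the values $\phi(uav)$ to within $\gamma/200$, in constant depth.

If $a\ne1$, its conjugates generate $\mathsf A_5$, because the group is simple. Any two elements are then joined by at most $60$ right multiplications by conjugates of $a$. Along such a path from a minimizer of $\phi$ to a maximizer, one step changes $\phi$ by at least $\gamma/60$. Hence $|\phi(uav)-\phi(uv)|\ge\gamma/60$ for some $u,v$. If $a=1$, all these differences vanish.

Comparing the estimates with hardwired approximations of $\phi(uv)$ therefore decides whether $a=1$. Make the failure probability smaller than $60^{-N}$, and fix one choice of randomness that works for all words. This puts the word problem of $\mathsf A_5$ in nonuniform $\mathsf{TC}^0$. By Barrington's theorem [27], every language in $\mathsf{NC}^1$ reduces to that problem by polynomial-size projections, contradicting the assumption. ∎

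## Appendix B: Limitations

Theorems 3.4 and 3.5 are statistical results. They optimize or average over programs, and they bound neither the training time nor the evaluation time of the resulting models. One transplant has polynomial overhead, but that polynomial is large. We do not prove that gradient training of a fixed architecture has these guarantees, and we report no experiments.

The results use ELBO weights in both the loss and the logits. They do not cover the heuristic reweightings common in practice. The comparison with other classifiers concerns noisy error and noisy cross-entropy. Certified error is controlled through (3), and we do not claim that it matches the best certified error at each radius.
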